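\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{Heads or tails: Optimal average coherence by flipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Changing the signs of frame elements preserves the spectral norm and worst-case coherence, and this paper asks how small it can make the average coherence.
We first show that every unit norm frame $F$ of $N$ vectors can be flipped to have average coherence $O(\sqrt{\log(2\|F\|_2^2)}/N)$.
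Next, we show that this order cannot be improved for complex frames.
Finally, our main result removes the logarithm for real frames: every nearly tight real frame with worst-case coherence at most $(\log N)^{-20}$ can be flipped to have average coherence $O(1/N)$, no matter how redundant it is.
This order is optimal for each such frame.
In the complex case, the same conclusion holds with fourth roots of unity in place of signs.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Sparse signal processing calls for frames whose elements are well spread.
Let $F$ be an $M\times N$ matrix of rank $M$ with unit norm columns $f_1,\ldots,f_N$.
Its spread is commonly measured by the spectral norm $\|F\|_2$ and by the \emph{worst-case} and \emph{average coherence}
\begin{equation*}
\mu_F:=\max_{i\neq j}|\langle f_i,f_j\rangle|,
\qquad
\nu_F:=\tfrac{1}{N-1}\max_i\bigg|\sum_{j\neq i}\langle f_i,f_j\rangle\bigg|.
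\end{equation*}
Average coherence was introduced in \cite{BCJ10}.
The guarantees for one-step thresholding in \cite{BCJ10,BCM12} assume the Strong Coherence Property, which consists of (SCP-1) $\mu_F\leq1/(164\log N)$ and (SCP-2) $\nu_F\leq\mu_F/\sqrt{M}$.
Of the three parameters, only $\nu_F$ depends on which unit vector is chosen from each line.
This led Bajwa, Calderbank and Mixon \cite{BCM12} to the following notion:

\begin{definition}
For a diagonal matrix $D$ with unimodular diagonal entries, $FD$ is \emph{wiggling equivalent} to $F$.
If these entries are $\pm1$, then $FD$ is \emph{flipping equivalent} to $F$.
\end{definition}

How small can flipping make the average coherence?
In \cite{BCM12}, random signs give (SCP-2) when $M<\frac{N-1}{4\log4N}$, and a greedy algorithm gives $\nu_{FD}\leq\frac{\sqrt{N}+1}{N-1}$; the algorithm is extended to block coherence in \cite{CTX15}.
Far smaller values occur for special frames.
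Elements that sum to zero have average coherence $\frac{1}{N-1}$, as do the spherical 2-designs and Steiner frames of \cite{BCM12} and the centered equiangular tight frames of \cite{FJMPW18}.

For general frames, the best available bounds come from discrepancy theory.
If $x$ is the diagonal of $D$, then
\begin{equation}
\label{eq.nu}
(N-1)\nu_{FD}=\|(F^*F-\mathrm{I})x\|_\infty\leq\|F^*Fx\|_\infty+1.
\end{equation}
Spencer's theorem \cite{Spencer85} therefore gives $\nu_{FD}=O(\mu_F/\sqrt{N})$, which already yields (SCP-2) once $N/M$ exceeds a constant.
Banaszczyk's theorem \cite{Ban98} gives $O(\sqrt{\log N}/N)$, and the recent solution of the Koml\'os conjecture \cite{GFL26,KL26} gives $O(\|F\|_2/N)$.
None of these reaches the order $1/N$ for tight frames of growing redundancy.
Our main result does:

\begin{theorem}[Optimal average coherence]
\label{thm.main}
There is an absolute constant $C$ with the following property.
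Let $F$ be an $M\times N$ unit norm frame with $N\geq6M$ such that
\begin{equation}
\label{eq.hyp}
\mu_F\leq\tfrac{1}{(\log N)^{20}}
\qquad\mbox{and}\qquad
\big\|\tfrac{M}{N}FF^*-\mathrm{I}\big\|_2\leq\tfrac{1}{\log(N/M)}.
\end{equation}
\begin{enumerate}
\item[(i)] If $F$ is real, then some flipping equivalent frame $FD$ has $\nu_{FD}\leq\frac{C}{N}$.
\item[(ii)] If $F$ is complex, then $\nu_{FD}\leq\frac{C}{N}$ for some $D$ with diagonal entries in $\{\pm1,\pm\mathrm{i}\}$.
\item[(iii)] Every frame that is wiggling equivalent to $F$ has average coherence at least $\frac{1}{N-1}$.
\end{enumerate}
\end{theorem}

For nearly tight incoherent frames, then, the best possible order of average coherence comes at no cost in the other two parameters, and no algebraic structure is needed.
The hypotheses allow $N$ to be as large as $\exp(M^c)$ for a constant $c>0$.
Equivalently, the Gram matrices of these real frames have bounded discrepancy.

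The theorem has limits.
The first condition in \eqref{eq.hyp} is stronger than (SCP-1), although we have not optimized the exponent $20$, and the proof does not supply an efficient algorithm.
We also do not know whether (i) holds for all real unit norm frames.
That statement would contain the Koml\'os bound, as one sees by appending an orthonormal basis to a given family of unit vectors.

In Section~2, we prove a bound for arbitrary frames that depends only on the spectral norm.
Section~3 gives lower bounds, which show that this bound is sharp and that signs do not suffice in Theorem~\ref{thm.main}(ii).
Section~4 proves Theorem~\ref{thm.main}.
Several ingredients come from earlier work.
Our basic tool, Lemma~\ref{lem.balancing}, is the balancing principle of Guo, Fang and Lu \cite{GFL26} in the form given by Karingula and Lovett \cite{KL26}; we include its short proof.
Rounding one binary digit at a time is from \cite{LSV86}.
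The logarithmic gain from selecting the columns best correlated with a residual is familiar from sparse regression codes \cite{VST14} and from the quotient property of Gaussian matrices \cite{Woj10}.
Here we obtain this gain for an arbitrary frame satisfying \eqref{eq.hyp}, with each coefficient free to move in only one direction.

Throughout, $C$ denotes an absolute constant that may change from line to line, and logarithms are natural.
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_\mathrm{HS}$ for the spectral and Hilbert--Schmidt norms, $\one$ for the all-ones vector, and $\Phi$ for the standard normal distribution function.
We use three standard inequalities.
\begin{enumerate}
\item[(A)] A convex $1$-Lipschitz function of independent standard Gaussians, or of independent $\{0,1\}$-valued variables, exceeds its mean by $u$ with probability at most $\mathrm{e}^{-u^2/2}$ \cite{BLM13}.
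\item[(B)] A centered Gaussian symmetric $M\times M$ matrix $X$ satisfies $(\E\|X\|_2^p)^{1/p}\leq C\sqrt{p}\,\|\E X^2\|_2^{1/2}$ whenever $p\geq\max\{2,\log M\}$ \cite{Tropp12}.
\item[(C)] Let $h$ and $h'$ be independent copies of a centered Gaussian vector, and let $H$ be a smooth Lipschitz map into a finite-dimensional normed space, with derivative $DH$. Then $\E\|H(h)-\E H(h)\|^p\leq(\frac{\pi}{2})^p\,\E\|DH(h)h'\|^p$ for $p\geq1$ \cite{Pisier86}.
\end{enumerate}

\section{Flipping arbitrary frames}

In this section, we develop the balancing tools for the rest of the paper and apply them to arbitrary frames.
For a random vector $Y$ and a fixed vector $v$, let $\Delta(Y,v)$ be the total variation distance between the laws of $Y$ and $Y+v$.
This quantity is subadditive in $v$, and $\Delta(g,v)\leq\|v\|$ for a standard Gaussian vector $g$.

\subsection{A balancing principle}

\begin{lemma}[\cite{GFL26,KL26}]
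\label{lem.balancing}
Let $Y$ be an integrable random vector that lies in a convex set $K\subseteq\R^d$ almost surely.
If $\Delta(Y,6v_j)\leq\frac13$ for $j=1,\ldots,n$, then there are signs $\xi_j$ such that $\E Y+\sum_j\xi_jv_j\in K$.
\end{lemma}

\begin{proof}
We induct on $n$, in all dimensions at once; the case $n=0$ is convexity.
Put $u:=3v_n$ and let $P_\pm$ be the laws of $Y\pm u$.
Define a random vector $(X,b)\in\R^d\times\{0,1\}$ whose law is $\frac12\max\{P_+,P_-\}$ on $\{b=0\}$ and $\frac12\min\{P_+,P_-\}$ on $\{b=1\}$.
Then $\E X=\E Y$ and $\E b=\frac12(1-\Delta(Y,6v_n))\geq\frac13$.
Sorting a pair of numbers is a contraction in $\ell^1$, so $\Delta((X,b),(6v_j,0))\leq\Delta(Y,6v_j)$.
Also, $(X,b)$ almost surely lies in the convex set
\begin{equation*}
K':=\big\{(x,b):\mbox{there is an $a$ with $|a|\leq1-b$ such that both points }x+(a\pm b)u\mbox{ lie in }K\big\}.
\end{equation*}
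By induction, there is a point $z=\E Y+\sum_{j<n}\xi_jv_j$ with $(z,\E b)\in K'$.
Hence $z+cv_n\in K$ for all $c$ in a closed subinterval of $[-3,3]$ of length at least $2$.
Such an interval contains $1$ or $-1$.
\end{proof}

We will need to impose some constraints that hold only on average:

\begin{lemma}
\label{lem.cost}
Let $Y$ be an integrable random vector in $\R^d$ with $\Delta(Y,v_j)\leq\frac1{72}$ for $j=1,\ldots,n$.
Take a lower semicontinuous convex function $\Gamma:\R^d\to[0,\infty]$ with $\E\Gamma(Y)\leq1$, and a seminorm $\Theta$ on $\R^n$.
Then there is $\xi\in\{\pm1\}^n$ such that
\begin{equation*}
\Gamma\Big(\E Y+\sum_j\xi_jv_j\Big)\leq26
\qquad\mbox{and}\qquad
\Theta(\xi)\leq C\,\E\Theta(g),
\end{equation*}
where $g$ is standard Gaussian in $\R^n$.
\end{lemma}

\begin{proof}
Take $g$ independent of $Y$.
Unless $\Theta$ vanishes identically, scale it so that $\E\Theta(72g)=1$.
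Put $H:=\max\{24,\Gamma(Y)+\Theta(72g)\}$, so that $\E H\leq26$ and $\Pr(H\neq24)\leq\frac1{12}$.
With $e_j$ the $j$th identity basis element,
\begin{equation*}
\Delta\big((Y,72g,H),\,6(v_j,e_j,0)\big)\leq6\big(\tfrac1{72}+\tfrac1{72}\big)+\tfrac{2}{12}=\tfrac13.
\end{equation*}
Now apply Lemma~\ref{lem.balancing} to the convex set $\{(y,z,s):\Gamma(y)+\Theta(z)\leq s\}$.
\end{proof}

\subsection{A Gaussian vector confined to slabs}

\begin{lemma}
\label{lem.slabs}
Suppose $a_1,\ldots,a_m\in\R^d$ have norm at most $1$ and $\|\sum_ia_ia_i^*\|_2\leq\lambda$, where $\lambda\geq2$.
Then there is a symmetric integrable random vector $Z$ such that $\max_i|\langle a_i,Z\rangle|\leq C\sqrt{\log\lambda}$ almost surely and $\Delta(Z,v)\leq\|v\|$ for every $v$.
\end{lemma}

\begin{proof}
Assume each $a_i\neq0$, and put $T:=\sqrt{2\log4\lambda}$.
Let $\chi(u)$ equal $1$ for $|u|\leq T$, equal $\cos^2(|u|-T)$ for $T<|u|<T+\frac\pi2$, and vanish otherwise.
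Give $Z$ the density $P(z)$ proportional to $\mathrm{e}^{-\|z\|^2/2}\prod_i\chi(\langle a_i,z\rangle)$.
The first claim is immediate.
Since $\chi$ has a Lipschitz derivative, $\int\partial_v^2P=0$, and so
\begin{equation*}
\int_{P>0}\frac{(\partial_vP)^2}{P}
=-\int_{P>0}P\,\partial_v^2\log P
=\|v\|^2+\sum_i\langle a_i,v\rangle^2\,\E\big[-(\log\chi)''(\langle a_i,Z\rangle)\big].
\end{equation*}
Marginals of log-concave functions are log-concave \cite{Prekopa73}.
Together with $\|a_i\|\leq1$, this shows that the density of $\langle a_i,Z\rangle$ is $\chi(u)\mathrm{e}^{-u^2/2}k(u)$, with $k$ even and nonincreasing in $|u|$.
In particular, $k(T)\int_{-1}^1\mathrm{e}^{-u^2/2}\,\mathrm{d}u\leq1$.
On the support of $\chi$, the function $-\chi\cdot(\log\chi)''$ is $0$ for $|u|<T$ and $2$ for $|u|>T$.
Each expectation above is therefore at most $2\pi\mathrm{e}^{-T^2/2}k(T)\leq4\mathrm{e}^{-T^2/2}=1/\lambda$, and the whole expression is at most $2\|v\|^2$.
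By the Cauchy--Schwarz inequality, $\Delta(Z,v)\leq\frac12\int|\partial_vP|\leq\|v\|$.
\end{proof}

Applying Lemma~\ref{lem.cost} to $Y=72Z$, with $\Gamma$ zero on the intersection of the slabs and infinite elsewhere, gives the following:

\begin{lemma}
\label{lem.signs}
Take $a_1,\ldots,a_m$ as in Lemma~\ref{lem.slabs}, vectors $v_1,\ldots,v_n$ of norm at most $1$, and a seminorm $\Theta$ on $\R^n$.
Then some $\xi\in\{\pm1\}^n$ satisfies $\max_i|\langle a_i,\sum_j\xi_jv_j\rangle|\leq C\sqrt{\log\lambda}$ and $\Theta(\xi)\leq C\,\E\Theta(g)$.
\end{lemma}

\begin{theorem}[Flipping arbitrary frames]
\label{thm.general}
Every real or complex unit norm frame $F$ with $N\geq2$ elements is flipping equivalent to a frame with average coherence at most $\frac{C}{N}\sqrt{\log(2\|F\|_2^2)}$.
\end{theorem}

\begin{proof}
Identify $\mathbb{C}^M$ with $\R^{2M}$.
Apply Lemma~\ref{lem.signs} with $v_j=f_j$, with the vectors $f_i$ and $\mathrm{i}f_i$ as the $a$'s, and with $\lambda=2\|F\|_2^2$.
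Then use \eqref{eq.nu}.
\end{proof}

\section{Lower bounds on average coherence}

We now show that Theorems~\ref{thm.main} and~\ref{thm.general} have the right order.

\begin{lemma}
\label{lem.floor}
If the eigenvalues of $FF^*$ are all at least $2$, then every wiggling equivalent frame has $\nu_{FD}\geq\frac1{N-1}$.
\end{lemma}

\begin{proof}
Each eigenvalue of $F^*F-\mathrm{I}$ is $-1$ or at least $1$.
Thus $\|(F^*F-\mathrm{I})x\|\geq\|x\|=\sqrt{N}$ for every $x$ with unimodular entries, and the claim follows from the equality in \eqref{eq.nu}.
\end{proof}

Since $R(1-\frac{1}{\log R})\geq2$ for $R\geq6$, this proves Theorem~\ref{thm.main}(iii).
For complex frames, signs alone may not come close to this floor:

\begin{theorem}[Limits of flipping complex frames]
\label{thm.complex}
Fix a sufficiently large integer $R$.
For all sufficiently large $M$, there is a complex $M\times N$ unit norm frame with $N=RM$ that satisfies \eqref{eq.hyp}, but all of whose flipping equivalent frames have average coherence at least $\frac{\sqrt{\log R}}{N-1}$.
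\end{theorem}

\begin{proof}
Let $H$ have $(R-1)M$ independent columns drawn uniformly from the unit sphere of $\R^M$, and put $F:=[\,\mathrm{I}~~\mathrm{i}H\,]$.
With probability tending to $1$ as $M\to\infty$, we have $\mu_F\leq C\sqrt{\log N/M}$, and the singular values of $H$ lie within $1+o(1)$ of $\sqrt{R-1}$ \cite{DS01}.
Hence $F$ satisfies \eqref{eq.hyp}.

For a fixed $\xi\in\{\pm1\}^M$ and a column $h$ of $H$, the variable $\langle h,\xi\rangle$ is asymptotically standard normal.
Its modulus therefore exceeds $\sqrt{\log R}$ with probability at least $R^{-2/3}$.
Since $2^M\exp(-(R-1)MR^{-2/3})\to0$, we may assume $\|H^*\xi\|_\infty\geq\sqrt{\log R}$ for every $\xi$.
For any sign vector $x=(\xi,\xi')$, the last $N-M$ entries of $(F^*F-\mathrm{I})x$ have imaginary part $-H^*\xi$, which gives the result.
\end{proof}

The real frame $F=[\,\mathrm{I}~~H\,]$ is also instructive.
It satisfies \eqref{eq.hyp}, yet every signed sum $s$ of its first $M$ elements has $\|F^*s\|_\infty\geq\sqrt{\log R}$.
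So Theorem~\ref{thm.main}(i) cannot follow from a bound that holds for every subset of the Gram matrix's columns, as the bounds quoted in Section~1 do.
We must use the elements that detect an error to help cancel it.

\section{Flipping nearly tight incoherent frames}

This section proves parts (i) and (ii) of Theorem~\ref{thm.main}.
When $N/M$ is bounded, both follow from Theorem~\ref{thm.general}, so we assume that $N/M$ exceeds a large absolute constant.
Put
\begin{equation*}
R:=\tfrac NM,\qquad r:=\log R,\qquad \ell:=\log N,\qquad L:=\lfloor\sqrt{r}\rfloor,\qquad Q:=\tfrac RL,\qquad \Lambda:=\ell^6,\qquad \mu:=2\ell^{-20}.
\end{equation*}
We freely use that $r\leq\ell$, that $r$ is large, and that fixed powers of $r$ are small next to fixed powers of $R$.

\begin{theorem}[Bounded discrepancy]
\label{thm.discrepancy}
Let $F$ be a real unit norm frame with $\mu_F\leq\mu$ and $\|\frac1RFF^*-\mathrm{I}\|_2\leq\frac1r$.
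Then $\|F^*Fx\|_\infty\leq C$ for some $x\in\{\pm1\}^N$.
\end{theorem}

By \eqref{eq.nu}, this gives Theorem~\ref{thm.main}(i).
For (ii), view the vectors $f_j$ and $\mathrm{i}f_j$ as a real $2M\times2N$ frame.
It has the same frame bounds as $F$ and worst-case coherence at most $\mu_F\leq2(\log2N)^{-20}$.
Theorem~\ref{thm.discrepancy} gives signs $x_j$ and $x_j'$ for these vectors, and we take $D_{jj}:=(x_j+\mathrm{i}x_j')/(1+\mathrm{i})$.

The idea of the proof is as follows.
We split the frame into $L$ parts and round fractional signs one part at a time.
The rounding error from each part is canceled by partially flipping a few elements of the next part.
An error whose inner products with frame elements have variance $v$ can be replaced in this way by one with variance $C\sqrt{v/r}$.
Iterating brings the variance down to $C/r$, which offsets the factor $\sqrt{r}$ in Lemma~\ref{lem.signs}.

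For the rest of the section, $F$ is as in Theorem~\ref{thm.discrepancy}.
We write $\gamma_{ij}:=\langle f_i,f_j\rangle$, and note that $\sum_j\gamma_{ij}^2\leq\|F\|_2^2\leq2R$.
For a vector $\delta$ indexed by a subset of $\{1,\ldots,N\}$, put $B(\delta):=\sum_k\delta_kf_kf_k^*$.

\subsection{Splitting the frame}

\begin{lemma}
\label{lem.parts}
There is a partition $\cI_1,\ldots,\cI_L$ of $\{1,\ldots,N\}$ and there are signs $\varepsilon_1,\ldots,\varepsilon_N$ with the following properties.
Put $S_\tau:=\frac1Q\sum_{k\in\cI_\tau}f_kf_k^*$ and $s_\tau:=\sum_{k\in\cI_\tau}\varepsilon_kf_k$, and for $j\in\cI_\tau$ with $\tau<L$, put $T_j:=\sum_{i\in\cI_{\tau+1}}\varepsilon_i\gamma_{ij}f_if_i^*$.
Then
\begin{enumerate}
\item[(i)] $\|S_\tau f_j-f_j\|\leq\frac2r$ for all $\tau$ and $j$,
\item[(ii)] $\|F^*s_\tau\|_\infty\leq C\sqrt{r}$ and $\|F^*(S_1-\mathrm{I})s_\tau\|_\infty\leq\frac{C}{\sqrt{r}}$ for all $\tau$,
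\item[(iii)] $\|T_j\|_\mathrm{HS}^2\leq CR$ and $\|T_jf_k\|^2\leq C\mu^2\ell R$ for all $j,k\in\cI_\tau$ with $\tau<L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assign each index to a uniformly random part, and let $b_k$ indicate the event $k\in\cI_\tau$.
The norm of $\sum_{k\neq j}(b_k-\frac1L)\gamma_{kj}f_k$ has mean at most $\sqrt{2R}$, and it is a convex $\mu\sqrt{2R}$-Lipschitz function of $b$.
By (A) and a union bound, there is a partition for which all of these norms are at most $2\sqrt{R}$.
Then $\|S_\tau f_j-\frac1RFF^*f_j\|\leq(1+2\sqrt{R})/Q\leq\frac1r$, which gives (i).

We choose the signs on each part by Lemma~\ref{lem.signs}, with $v_k=f_k$ for $k$ in that part.
For the $a$'s, take all $f_i$ and all $\frac r2(S_1-\mathrm{I})f_i$.
These have norm at most $1$ by (i), and since $\|S_1\|_2\leq2L$, we may take $\lambda=R^2$.
This gives (ii).

On $\cI_{\tau+1}$, let $T_j(\xi)$ denote $T_j$ with $\xi$ in place of $\varepsilon$, and use the seminorm
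\begin{equation*}
\Theta(\xi):=\max_{j\in\cI_\tau}\frac{\|T_j(\xi)\|_\mathrm{HS}}{\sqrt{R}}+\max_{j,k\in\cI_\tau}\frac{\|T_j(\xi)f_k\|}{\mu\sqrt{\ell R}}.
\end{equation*}
We have $\E\|T_j(g)\|_\mathrm{HS}^2\leq2R$ and $\E\|T_j(g)f_k\|^2\leq2\mu^2R$.
Both norms are $\mu\sqrt{2R}$-Lipschitz in $g$; for the first, note that the matrix $(\gamma_{ik}^2)$ has row sums at most $2R$.
Hence (A) gives $\E\Theta(g)\leq C$, and (iii) follows.
\end{proof}

Fix this partition and these signs.
We need a way to measure how evenly a set of partial flips is spread.

\begin{definition}
The set $\cW_\tau$ of \emph{tests} for $\cI_\tau$ consists of the following vectors $w\in\R^{\cI_\tau}$ and their entrywise absolute values $|w|$:
\begin{enumerate}
\item[(a)] for each $i,j\in\{1,\ldots,N\}$, the vector with $w_k=\gamma_{ik}\gamma_{kj}$ for $k\notin\{i,j\}$ and $w_k=0$ otherwise,
\item[(b)] if $\tau<L$, then for each $j\in\cI_\tau$, the vector with $w_k=\|T_jf_k\|^2/R$.
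\end{enumerate}
The \emph{load} of $\delta\in\R^{\cI_\tau}$ is the seminorm
\begin{equation*}
\|\delta\|_\star:=\max\bigg\{\frac{\|B(\delta)\|_2}{\Lambda},~\max_{w\in\cW_\tau}\frac{|\langle w,\delta\rangle|}{|\langle w,\one\rangle|/Q+1/r}\bigg\}.
\end{equation*}
\end{definition}

There are at most $3N^2$ tests.
By Lemma~\ref{lem.parts}(iii), each satisfies $\|w\|_1\leq CR$ and $\|w\|_\infty\leq\mu$.
Note also that $\|\one/Q\|_\star\leq1$.

\begin{lemma}
\label{lem.load}
Suppose $\delta\in\R^{\cI_\tau}$ is nonnegative with $\|\delta\|_\star\leq V/2$.
Then $\sum_{k\neq i}\delta_k\gamma_{ik}^2\leq V$ for every $i$.
If $\tau<L$, then $\Sigma:=B(\delta)$ satisfies
\begin{equation}
\label{eq.sigma}
\|\Sigma\|_2\leq\Lambda V,\qquad
\langle\Sigma f_i,f_i\rangle\leq V,\qquad
|\langle\Sigma f_i,f_k\rangle|\leq\tfrac{2V}{r},\qquad
\mathrm{tr}(\Sigma T_j^2)\leq rRV
\end{equation}
for all distinct $i,k\in\cI_{\tau+1}$ and all $j\in\cI_\tau$.
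Moreover, if $\delta_j\geq1$ for every $j\in\cJ\subseteq\cI_\tau$ and $g$ is standard Gaussian on $\cJ$ and zero elsewhere, then $\E\|g\|_\star\leq C\ell^{-5/2}\sqrt{V}$.
\end{lemma}

\begin{proof}
For a test of type (a), the number $\langle w,\one\rangle/Q$ is within $2/Q$ of $\langle S_\tau f_j,f_i\rangle$.
By Lemma~\ref{lem.parts}(i), it is within $3/r$ of $1$ when $i=j$, and within $3/r$ of $0$ otherwise.
For a test of type (b), we have $\mathrm{tr}(\Sigma T_j^2)=R\langle w,\delta\rangle\leq CRLV$.
All but the last claim follow.

For the last claim, $\E B(g)^2\preceq B(\delta)$, so (B) gives $\E\|B(g)\|_2\leq C\sqrt{\ell\Lambda V}$.
Each $\langle w,g\rangle$ has variance at most $\mu\langle|w|,\delta\rangle\leq C\mu LV$.
Hence $\E\|g\|_\star\leq C\sqrt{\ell V/\Lambda}+Cr\sqrt{\ell\mu LV}$, which suffices.
\end{proof}

\subsection{Passing an error to the next part}

The following lemma is the main step.
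The vector $\delta'$ is nonnegative because an element with sign $\varepsilon_i$ can only move toward $-\varepsilon_i$.

\begin{lemma}[Sparse feedback]
\label{lem.feedback}
Take $\tau<L$, $\cJ\subseteq\cI_\tau$, $V>0$ and a seminorm $\Theta$ on $\R^\cJ$.
Suppose a positive semidefinite matrix $\Sigma$ satisfies \eqref{eq.sigma} and $f_jf_j^*\preceq\Sigma$ for every $j\in\cJ$.
Then there exist $\xi\in\{\pm1\}^\cJ$ and a nonnegative $\delta'\in\R^{\cI_{\tau+1}}$ such that $\Theta(\xi)\leq C\,\E\Theta(g)$,
\begin{equation*}
\max\{\|\delta'\|_\star,\|\delta'\|_\infty\}\leq C\sqrt{\tfrac Vr}
\qquad\mbox{and}\qquad
\bigg\|F^*\bigg(\sum_{j\in\cJ}\xi_jf_j+\sum_{i\in\cI_{\tau+1}}\delta_i'\varepsilon_if_i\bigg)\bigg\|_\infty\leq\frac{C(1+\sqrt{V})}{\sqrt{r}}.
\end{equation*}
\end{lemma}

\begin{proof}
We build a random vector from sparse partial flips, show that its law barely changes under a shift by $f_j$, and apply Lemma~\ref{lem.cost}.
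Below, $i$ and $k$ range over $\cI_{\tau+1}$.

\emph{Step 1: Random partial flips.}
Put $u_i:=\varepsilon_i\Sigma^{1/2}f_i/\sqrt{V}$, so that $\|u_i\|\leq1$.
For independent standard Gaussians $z\in\R^M$ and $z_i'\in\R$, let
\begin{equation*}
h_i:=\langle u_i,z\rangle+\sqrt{1-\|u_i\|^2}\,z_i'.
\end{equation*}
The $h_i$ are standard normal, with correlations $\rho_{ik}=\langle u_i,u_k\rangle$ for $i\neq k$.
By \eqref{eq.sigma},
\begin{equation}
\label{eq.rho}
|\rho_{ik}|\leq\tfrac2r\quad(i\neq k),
\qquad
\sum_{k\neq i}\rho_{ik}^2\leq2\Lambda R.
\end{equation}
Put $t:=\sqrt{r}$, and define
\begin{equation*}
q:=\E\Phi(h_i-t)=\Phi(-t/\sqrt2),
\qquad
q':=\E\Phi'(h_i-t)=\tfrac{1}{2\sqrt\pi}\mathrm{e}^{-t^2/4}.
\end{equation*}
The usual Gaussian tail estimates give $q\geq R^{-1/3}$ and $q/q'\leq2/t$.
Set
\begin{equation*}
p_i:=\frac{\Phi(h_i-t)}{qQ},\qquad
\psi_i:=\frac{\Phi'(h_i-t)}{q'},\qquad
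\kappa:=\frac{144\sqrt{V}q}{q'},\qquad
X(z,z'):=\kappa\sum_ip_i\varepsilon_if_i.
\end{equation*}
Then $\E p_i=1/Q$, $\E\psi_i=1$, $0\leq p_i\leq\frac12$ and $\kappa\leq288\sqrt{V/r}$.

\emph{Step 2: The response to a shift.}
Fix $j\in\cJ$.
Since $f_jf_j^*\preceq\Sigma$, we may write $f_j=\Sigma^{1/2}y_j$ with $\|y_j\|\leq1$.
The derivative of $X$ as $z$ moves in the direction $y_j$ is $144\hat f_j$, where $\hat f_j:=\frac1Q\sum_i\psi_i\gamma_{ij}f_i$.
We claim that
\begin{equation}
\label{eq.response}
\E\|\hat f_j-f_j\|\leq\tfrac3r.
\end{equation}
Since $\E\hat f_j=S_{\tau+1}f_j$, Lemma~\ref{lem.parts}(i) reduces this to showing that
\begin{equation}
\label{eq.variance}
\E\|\hat f_j-\E\hat f_j\|^2=\frac1{Q^2}\sum_{i,k}c(\rho_{ik})\gamma_{ij}\gamma_{kj}\gamma_{ik}
\end{equation}
is at most $r^{-2}$, where $c(\rho_{ik}):=\E\psi_i\psi_k-1$ and $\rho_{ii}=1$.
Now $\E\,\Phi'(h_i-t)\Phi'(h_k-t)$ is the density at $(t,t)$ of a centered Gaussian pair with variances $2$ and covariance $\rho_{ik}$.
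Therefore
\begin{equation*}
c(\rho)=\frac{2}{\sqrt{4-\rho^2}}\exp\Big(\frac{r\rho}{2(2+\rho)}\Big)-1.
\end{equation*}
In particular, $c(1)\leq2R^{1/6}$, and $|c(\rho)-\frac r4\rho|\leq Cr^2\rho^2$ when $|\rho|\leq\frac2r$.

We split the sum in \eqref{eq.variance} into three pieces.
The diagonal contributes at most $4R^{7/6}$.
The off-diagonal linear terms contribute at most
\begin{equation*}
\frac r4\sum_{i,k}\langle u_i,u_k\rangle\gamma_{ij}\gamma_{kj}\gamma_{ik}
=\frac{r}{4V}\mathrm{tr}(\Sigma T_j^2)\leq r^2R,
\end{equation*}
because the diagonal terms added here are nonnegative.
By \eqref{eq.rho}, the remaining terms contribute at most
\begin{equation*}
Cr^2\mu\sum_{i\neq k}\rho_{ik}^2|\gamma_{ij}\gamma_{kj}|
\leq Cr^2\mu\sum_i\gamma_{ij}^2\sum_{k\neq i}\rho_{ik}^2
\leq Cr^2\mu\Lambda R^2.
\end{equation*}
Thus \eqref{eq.variance} is at most $L^2(4R^{-5/6}+r^2/R+Cr^2\mu\Lambda)\leq r^{-2}$, proving \eqref{eq.response}.

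\emph{Step 3: Near invariance.}
Let $Z$ be given by Lemma~\ref{lem.slabs} for the vectors $f_1,\ldots,f_N$, independent of $(z,z')$.
Put $Y:=X+\frac{432}{r}Z$.
For $\theta>0$, we can write
\begin{equation*}
Y+144\theta f_j=X(z+\theta y_j,z')+\tfrac{432}{r}(Z+E_\theta),
\end{equation*}
where $E_\theta$ is a function of $(z,z')$.
Since $X$ has bounded second derivatives, \eqref{eq.response} gives $\E\|E_\theta\|\leq\theta+O(\theta^2)$ as $\theta\to0$.
In total variation, $(z+\theta y_j,z',Z+E_\theta)$ is within $\E\|E_\theta\|$ of $(z+\theta y_j,z',Z)$, which is within $\theta$ of $(z,z',Z)$.
Hence $\Delta(Y,144\theta f_j)\leq2\theta+O(\theta^2)$.
Taking $\theta=\frac{1}{144n}$, using subadditivity, and letting $n\to\infty$ gives
\begin{equation}
\label{eq.invariance}
\Delta(Y,f_j)\leq\tfrac1{72}.
\end{equation}

\emph{Step 4: The flips are evenly spread.}
We claim that
\begin{equation}
\label{eq.spread}
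\E\|p-\one/Q\|_\star\leq C\ell^{-1/2}.
\end{equation}
Put $\tilde p_i:=p_i+1/Q\leq1$, and let $p_i':=\Phi'(h_i-t)/(qQ)$ be the derivative of $p_i$ in $h_i$.
We have $\Phi'(x)\leq(1+|x|)\Phi(x)$ for all $x$, and $\Phi'(x)\leq q$ for $|x|\geq2t$.
Therefore $0\leq p_i'\leq3t\tilde p_i$.

Enlarge $\cW_{\tau+1}$ to a set $\cW$ by adding, for each $i$, the vector with entries $|\rho_{ik}\gamma_{ik}|$ for $k\neq i$ and $0$ for $k=i$.
By \eqref{eq.rho}, every $w\in\cW$ has $\|w\|_1\leq2R\sqrt\Lambda$ and $\|w\|_\infty\leq\mu$.
Consider the bounded random variables
\begin{equation*}
\beta:=\|B(\tilde p)\|_2,\qquad
m:=1+\max_{w\in\cW}\langle|w|,\tilde p\rangle,\qquad
d:=\max_{w\in\cW}|\langle w,p-\one/Q\rangle|,
\end{equation*}
and denote their $L^\ell$ norms by $\bar\beta$, $\bar m$ and $\bar d$.
Since $\cW$ is closed under taking absolute values,
\begin{equation}
\label{eq.m}
\bar m\leq1+4L\sqrt\Lambda+\bar d\leq5\ell^{7/2}+\bar d.
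\end{equation}

To bound $\bar\beta$, apply (C) to $h\mapsto B(\tilde p)$, whose mean $2S_{\tau+1}$ has norm at most $4L$.
Given $h$, the derivative $\sum_ip_i'h_i'f_if_i^*$ is a Gaussian matrix whose expected square is
\begin{equation*}
\sum_{i,k}A_{ik}\big(\sqrt{\tilde p_i}f_i\big)\big(\sqrt{\tilde p_k}f_k\big)^*,
\qquad
A_{ik}:=\frac{p_i'p_k'\rho_{ik}\gamma_{ik}}{\sqrt{\tilde p_i\tilde p_k}}.
\end{equation*}
The Schur test with weights $\sqrt{\tilde p_i}$ gives $\|A\|_2\leq9r\max_i\sum_k\tilde p_k|\rho_{ik}\gamma_{ik}|\leq9rm$.
The expected square thus has norm at most $9r\beta m$.
By (B) and the Cauchy--Schwarz inequality, $\bar\beta\leq4L+C\ell\sqrt{\bar\beta\bar m}$, and so
\begin{equation}
\label{eq.beta}
\bar\beta\leq C\ell^2\bar m.
\end{equation}

To bound $\bar d$, apply (C) to each $h\mapsto\langle w,p\rangle$.
Given $h$, the derivative $\sum_iw_ip_i'h_i'$ is Gaussian with variance at most
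\begin{equation*}
\Big\|\sum_iw_ip_i'u_i\Big\|^2+\sum_i(w_ip_i')^2
\leq9r(\Lambda\beta+1)\sum_iw_i^2\tilde p_i
\leq9r(\Lambda\beta+1)\mu m.
\end{equation*}
Taking a maximum over at most $4N^2$ vectors costs only a constant factor in $L^\ell$.
Hence, by \eqref{eq.beta},
\begin{equation}
\label{eq.d}
\bar d\leq C\sqrt{\ell r\mu(\Lambda\bar\beta+1)\bar m}\leq C\ell^{-5}\bar m.
\end{equation}
Together, \eqref{eq.m}--\eqref{eq.d} give $\bar m\leq10\ell^{7/2}$, $\bar\beta\leq C\ell^{11/2}$ and $\bar d\leq C\ell^{-3/2}$.
Since $\|p-\one/Q\|_\star\leq\beta/\Lambda+rd$, this proves \eqref{eq.spread}.

\emph{Step 5: Conclusion.}
By Lemma~\ref{lem.slabs}, there is a number $\eta\leq C/\sqrt{r}$ such that $\|F^*(Y-X)\|_\infty\leq\eta$ almost surely.
Define
\begin{equation*}
\Gamma(y):=26\min\bigg\{\|\delta-\one/Q\|_\star:\delta\in[0,1]^{\cI_{\tau+1}},~\Big\|F^*\Big(y-\kappa\sum_i\delta_i\varepsilon_if_i\Big)\Big\|_\infty\leq\eta\bigg\},
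\end{equation*}
with $\Gamma(y)=\infty$ when no $\delta$ is feasible.
This function is convex and lower semicontinuous, and $\E\Gamma(Y)\leq1$ by \eqref{eq.spread}.
By \eqref{eq.invariance} and Lemma~\ref{lem.cost}, there are signs $\xi$ with $\Theta(\xi)\leq C\,\E\Theta(g)$ and a vector $\delta\in[0,1]^{\cI_{\tau+1}}$ with $\|\delta\|_\star\leq2$ such that
\begin{equation*}
\Big\|F^*\Big(\E Y+\sum_{j\in\cJ}\xi_jf_j-\kappa\sum_i\delta_i\varepsilon_if_i\Big)\Big\|_\infty\leq\eta.
\end{equation*}
Finally, $\E Y=\kappa s_{\tau+1}/Q$, so Lemma~\ref{lem.parts}(ii) gives $\|F^*\E Y\|_\infty\leq C\sqrt{V}/Q$.
Replace $\xi$ by $-\xi$ and put $\delta':=\kappa\delta$.
\end{proof}

\subsection{Rounding the parts}

\begin{proof}[Proof of Theorem~\ref{thm.discrepancy}]
We maintain a vector $x\in[-1,1]^N$, written as $x_k=\varepsilon_k(1-2\delta_k)$ with $\delta_k\in[0,1]$.
We call $F^*Fx$ the error and measure it in $\ell^\infty$.
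The goal is to make every $\delta_k$ an integer while keeping the error bounded.

To begin, set $x_k:=\varepsilon_k$ outside $\cI_1$.
On $\cI_1$, set $x_k:=-\langle f_k,s\rangle/Q$, where $s:=s_2+\cdots+s_L$.
By Lemma~\ref{lem.parts}(ii), these entries have modulus at most $CL\sqrt{r}/Q\leq1$.
Also, $Fx=(\mathrm{I}-S_1)s$, so the initial error is at most $CL/\sqrt{r}\leq C$.

We proceed in stages $\tau=1,\ldots,L$.
Put $v_1:=1$ and $v_{\tau+1}:=C_0\sqrt{v_\tau/r}$, with an absolute constant $C_0\geq1$ specified below.
Explicitly,
\begin{equation*}
v_\tau=\frac{C_0^2}{r}\Big(\frac{r}{C_0^2}\Big)^{2^{1-\tau}},
\qquad\mbox{so}\qquad
\tfrac1r\leq v_\tau\leq1
\quad\mbox{and}\quad
v_L\leq\tfrac{2C_0^2}{r}.
\end{equation*}
At the start of stage $\tau$, the vector $\delta$ will be integral on the earlier parts and zero on the later parts.
Its restriction $\delta^\tau$ to $\cI_\tau$ will have load at most $v_\tau$ if $\tau\geq2$.

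In stage $\tau$, we first round the entries of $\delta^\tau$ down to multiples of $2^{-n}$.
We take $n$ so large that the error changes by at most $1/L$ and the load by at most $v_\tau/2$.
Then for $b=n,n-1,\ldots,1$, let $\cJ$ be the set of $j\in\cI_\tau$ for which $2^b\delta_j$ is odd.
We choose signs $\xi$ on $\cJ$ and add $2^{-b}\varepsilon_j\xi_j$ to each such $\delta_j$.
This keeps $\delta_j$ in $[0,1]$ and makes it a multiple of $2^{1-b}$.
When $\tau<L$, we also add a vector $2^{-b}\delta'$ to $\delta^{\tau+1}$.
The resulting change in $Fx$ is
\begin{equation}
\label{eq.change}
-2^{1-b}\bigg(\sum_{j\in\cJ}\xi_jf_j+\sum_{i\in\cI_{\tau+1}}\delta_i'\varepsilon_if_i\bigg),
\end{equation}
where the second sum is absent when $\tau=L$.

For $\tau\geq2$, we always choose $\xi$ using the seminorm $\Theta(\xi):=\|(\varepsilon_j\xi_j)_{j\in\cJ}\|_\star$.
As long as $\|\delta^\tau\|_\star\leq2v_\tau$, Lemma~\ref{lem.load} applies to $2^b\delta^\tau$ with $V:=2^{b+2}v_\tau$.
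Step $b$ then changes the load of $\delta^\tau$ by at most $C2^{-b}\ell^{-5/2}\sqrt{V}$.
These changes sum to at most $C\ell^{-5/2}\sqrt{v_\tau}\leq v_\tau/2$, since $v_\tau\geq1/\ell$.
By induction over the steps, $\|\delta^\tau\|_\star\leq2v_\tau$ holds throughout the stage.

For $\tau<L$, we obtain $\xi$ and $\delta'$ from Lemma~\ref{lem.feedback}.
When $\tau=1$, we use $\Sigma=\mathrm{I}$, $V=1$ and $\Theta=0$; here \eqref{eq.sigma} follows from $\mu\leq2/r$ and Lemma~\ref{lem.parts}(iii).
When $1<\tau<L$, we use $\Sigma=B(2^b\delta^\tau)$ and $V=2^{b+2}v_\tau$.
Here \eqref{eq.sigma} follows from Lemma~\ref{lem.load}, and $f_jf_j^*\preceq\Sigma$ because $2^b\delta_j\geq1$ on $\cJ$.
In either case, the load and the largest entry of $\delta^{\tau+1}$ at the end of the stage are at most
\begin{equation*}
\sum_{b\geq1}2^{-b}C\sqrt{2^{b+2}v_\tau/r}\leq C_0\sqrt{v_\tau/r}=v_{\tau+1}\leq1,
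\end{equation*}
and this determines $C_0$.
By \eqref{eq.change}, the steps of this stage change the error by at most
\begin{equation*}
\sum_{b\geq1}2^{1-b}\,\frac{C(1+\sqrt{2^{b+2}v_\tau})}{\sqrt{r}}\leq\frac{C}{\sqrt{r}}.
\end{equation*}
Since $L\leq\sqrt{r}$, the first $L-1$ stages together change it by at most $C$.

For $\tau=L$, put $V:=2^{b+2}v_L$ and apply Lemma~\ref{lem.signs} to the identity basis of $\R^\cJ$.
Take $a_i$ to be the $i$th row of $(F^*F-\mathrm{I})/\sqrt{V}$, restricted to $\cJ$.
These rows have norm at most $1$ by Lemma~\ref{lem.load}, and we may take $\lambda=R^3\geq(2R)^2/V$.
We obtain $\|F^*\sum_{j\in\cJ}\xi_jf_j\|_\infty\leq1+C\sqrt{Vr}$.
The steps of the last stage therefore change the error by at most
\begin{equation*}
\sum_{b\geq1}2^{1-b}\Big(1+C\sqrt{2^{b+2}v_Lr}\Big)\leq C,
\end{equation*}
because $v_Lr\leq2C_0^2$.
Now $x\in\{\pm1\}^N$ and $\|F^*Fx\|_\infty\leq C$.
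\end{proof}

\begin{example}
Every unit norm tight frame with $6M\leq N\leq M^k$ and $\mu_F\leq M^{-1/4}$ satisfies \eqref{eq.hyp} once $M$ is large in terms of $k$.
This covers the Gabor, chirp, random harmonic and code-based frames of \cite{BCM12} at polynomial sizes.
Normalized Gaussian frames also satisfy \eqref{eq.hyp} with high probability when $M$ and $N/M$ are large and $N\leq\exp(M^{1/50})$.
For these, \cite{BCM12} bounds the average coherence by $O(\sqrt{\log N}/M)$ before flipping, and Banaszczyk's theorem gives $O(\sqrt{\log N}/N)$ after flipping.
Theorem~\ref{thm.main} shows that the best value in the flipping equivalence class is $\Theta(1/N)$.
\end{example}

\end{document}
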